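# Conditional Lower Bounds for the Multi-stage Lot-Sizing Relaxation with Black-Box Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed reorder interval problem with general convex costs can be solved exactly in $O(N^2\log N)$ time on a sparse network with $N$ stages. The algorithm needs only derivatives of the costs and the best common interval $T(C)$ of a set $C$ of stages. We prove two lower bounds for polynomial-time algorithms with this access, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\delta>0$. No divide-and-conquer algorithm runs in $O(N^{2-\delta})$ time, even if it may choose its splitting values from an arbitrary batch of queries and pays nothing for minimum cuts. If a request for $T(C)$ takes time $|C|$, no deterministic algorithm of any kind runs in $O(N^{4/3-\delta})$ time.

## 1 Introduction

Let $G=(V,A)$ be a directed acyclic graph with $N$ nodes and $M$ arcs, whose nodes are the stages of a production system. Stage $n$ has a reorder interval $T_n$ and a cost $f_n(T_n)$. We are concerned with the exact solution of

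$$
\begin{aligned}
(CP)\quad \min\quad & \sum_{n\in V} f_n(T_n)\\
\text{s. t.}\quad & T_{n_1}\ge T_{n_2}\quad \forall\ (n_1,n_2)\in A .
\end{aligned}
$$

The lot-sizing relaxation of Maxwell and Muckstadt (1985) has this form, with $f_n(T)=K_n/T+g_nT$ for $T>0$. For general costs we use the following condition, which implies the regularity assumption of Jackson and Roundy (1991).

**Assumption 1.1.** *Each $f_n$ is convex and differentiable on $\Re$. For every nonempty $C\subseteq V$, the sum $\sum_{n\in C}f_n$ has exactly one minimizer $T(C)\in\Re$.*

Jackson and Roundy (1991) give an $O(N\log N)$ algorithm for trees. For arbitrary graphs, Huh (2002) combines divide-and-conquer with parametric minimum cuts (Gallo et al. 1989) to obtain $O(NM\log(N^2/M))$, and states that this bound extends to general costs. It is $O(N^2\log N)$ when $M=O(N)$. Many convex flow problems can now be solved to high accuracy in almost linear time (Chen et al. 2022), so one may hope for a similar improvement here.

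We allow an algorithm to read $G$ and to make two kinds of queries. An *evaluation* returns $f_n(t)$ and $f_n'(t)$ for one node $n$, and counts as one unit of *work*. A *set query* returns $T(C)$ and counts as $|C|$ units, the time needed to write down $C$. A *round* is a batch of queries chosen before any of them is answered.

An algorithm is *polynomial* if, on piecewise quadratic costs with rational data, its bit complexity is polynomial in the encoding length of the instance. A randomized algorithm must be correct with probability at least $2/3$. Huh's algorithm is deterministic and polynomial, and it uses $O(N)$ rounds and $O(N^2)$ work.

In this paper, we rule out the following bounds for polynomial algorithms. Hypothesis (H1) is $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Hypothesis (H2), stated in Section 2, says that Subset Sum needs circuits of exponential size.

| Algorithms | Resource | Impossible under (H1), for any $\delta>0$ | Impossible under (H2) |
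|---|---|---|---|
| all randomized | rounds | $O(N^{1-\delta})$ | $o(N/\log^2N)$ |
| randomized divide-and-conquer (Section 4) | work | $O(N^{2-\delta})$ | $o(N^2/\log^2N)$ |
| all deterministic | work | $O(N^{4/3-\delta})$ | $o(N^{4/3}/\log^{5/3}N)$ |

The hard systems have two echelons, at most $2N$ arcs, and strictly convex piecewise quadratic costs. Thus, under (H2), Huh's bound for sparse graphs is within a factor $O(\log^3N)$ of the best that divide-and-conquer can achieve for general costs. For unrestricted deterministic algorithms, we leave open the gap between the exponents $4/3$ and $2$. Our bounds do not apply when the costs are given by explicit constants $K_n$ and $g_n$, or when the oracle can also minimize weighted sums or sums with an added linear term.

Earlier lower bounds are of a different nature. Hochbaum and Queyranne (2003) note that $(CP)$ contains a minimum cut problem and $N$ univariate minimizations. Hochbaum (1994) shows that nonlinear allocation problems require time depending on the accuracy, in models without an exact minimization oracle. Chakrabarty et al. (2022) prove a nearly linear bound on rounds for minimizing an unknown submodular function. In our setting the graph is known, and any single cut problem is solved after $N$ evaluations. We know of no earlier bound of the form $N^{1+\Omega(1)}$ on the work needed for $(CP)$.

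The proofs arrange that a set query makes progress only if $C$ encodes a solution of a Subset Sum instance. The costs disclose these solutions one at a time. In Section 4 each disclosure takes a round, and in Section 5 it takes nearly linear work.

Several ingredients are borrowed. The conversion of a shortcut into small circuits is the argument of Krajíček, Pudlák and Takeuti (1991). Products of binary variables are represented as in Rhys (1970). Geometrically decreasing scales are used as in Goldschlager et al. (1982) and Chakrabarty et al. (2022). The nested intervals form a resisting oracle in the sense of Nemirovski and Yudin (1983).

## 2 Maximum Closures and Subset Sum

A set $S\subseteq V$ is a *closure* if no arc leaves it. A *maximum closure* for given node weights is a closure of greatest total weight. The smallest and largest ones can be found by a minimum cut computation. The next lemma is standard (see Hochbaum and Queyranne 2003).

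**Lemma 2.1.** *Let $T^*$ solve $(CP)$. For every $t$, the sets $\{n:T_n^*<t\}$ and $\{n:T_n^*\le t\}$ are the smallest and the largest maximum closure for the weights $f_n'(t)$.*

*Proof.* Let $V_\tau=\{n:T_n^*=\tau\}$, and let $S$ be a closure. It is feasible to lower $T^*$ slightly on $V_\tau\cap S$, or to raise it slightly on $V_\tau\setminus S$. Hence $T(V_\tau\cap S)\ge\tau$ and $T(V_\tau\setminus S)\le\tau$ whenever these sets are nonempty. The weight of $S$ minus the weight of $\{n:T_n^*<t\}$ is

$$\sum_{\tau\ge t}\ \sum_{n\in V_\tau\cap S}f_n'(t)-\sum_{\tau<t}\ \sum_{n\in V_\tau\setminus S}f_n'(t).$$

Each $\tau$ contributes at most zero. It contributes strictly less if $\tau\ne t$ and its set is nonempty. Finally, the choices $S=V$ and $S=\emptyset$ in the two inequalities show that $V_t$ has weight zero. □

A *puzzle* of size $\ell$ is a list $\Phi=(w_1,\dots,w_\ell;W)$ of positive integers below $2^\ell$. A *solution* is a vector $\xi\in\{0,1\}^\ell$ with $\sum_i w_i\xi_i=W$. Deciding solvability is NP-complete, so (H1) says that this problem has no circuits of polynomial size.

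Hypothesis (H2) says that, for some $\theta>0$, it has no circuits of size $O(2^{\theta\ell})$. This follows from the non-uniform Exponential Time Hypothesis, by the sparsification lemma of Impagliazzo et al. (2001) and the usual reduction from 3-SAT.

Let $\Phi_1,\dots,\Phi_L$ be solvable puzzles of size $\ell$, with lexicographically first solutions $\xi_1,\dots,\xi_L$. Consider a randomized procedure that receives an index $j$, all $L$ puzzles, and $\xi_1,\dots,\xi_{j-1}$, and tries to solve $\Phi_j$. We call it an *$(\ell,L)$-predictor* if, for every such list of puzzles, its success probabilities for $j=1,\dots,L$ add up to at least $1/2$.

**Lemma 2.2.** *If an $(\ell,L)$-predictor runs in time $\tau$, then solvability of puzzles of size $\ell$ is decided by a circuit of size $(\tau\ell L)^{O(1)}$.*

*Proof.* Let $Y$ be a nonempty set of solvable puzzles. Draw $\Phi_1,\dots,\Phi_L$ independently and uniformly from $Y$, and draw $j$ uniformly. The predictor succeeds with probability at least $1/(2L)$. We can therefore fix $j$, the random bits, and the other puzzles with their solutions, so that the resulting circuit solves a fraction at least $1/(2L)$ of the inputs $\Phi_j\in Y$.

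Start with the set of all solvable puzzles, remove those solved by this circuit, and repeat. There are fewer than $2^{\ell(\ell+1)}$ puzzles, so none remains after $2L\ell(\ell+1)$ repetitions. The final circuit runs all these circuits and accepts if one of them outputs a valid solution. □

## 3 Multi-scale Network

Both lower bounds use one family of instances. The *middle eighth* of an interval is the concentric interval of one eighth its length. A *multi-scale network* with $N$ nodes and $m$ *positions* consists of the following data.

- The nodes are divided into *variables* and *links*. Each link has arcs to one or two variables, and there are no other arcs.
- Node $n$ has integer *digits* $a_{n,1},\dots,a_{n,m}$ of absolute value at most $2^N$. Every link has a nonzero digit, and its first nonzero digit is positive. We put $a_{n,p}=0$ for $p>m$.
- Node $n$ has a *lead* $e_n\in\{0,\dots,m\}$.
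- There are intervals $[-1,1]=I_0\supset I_1\supset\dots\supset I_m$, where $I_d$ is one of the $2^N$ disjoint *children* of $I_{d-1}$. The children are obtained by cutting the middle eighth into $2^{N+1}$ equal closed pieces and keeping every second piece.

Let $\varepsilon=2^{-N}/(32N)$ and $x_n=\sum_p a_{n,p}\varepsilon^p$. Suppose that integers $b_p$ satisfy $|b_p|\le N2^N$ and that $b_q$ is the first nonzero one. Summing a geometric series gives

$$\operatorname{sign}(b_q)\sum_p b_p\varepsilon^p>\varepsilon^q/2. \tag{3.1}$$

Let $J_n(e)$ be the closed interval with center $\sum_{p\le e}a_{n,p}\varepsilon^p$ and radius $\varepsilon^e/(2N)$. Since $(2^N+1)\varepsilon\le1/(16N)$, the interval $J_n(e+1)$ lies in the middle eighth of $J_n(e)$. Define the rectangles

$$Q_{n,d}=I_d\times J_n(e_n+d),\qquad 0\le d\le m .$$

**Lemma 3.1.** *In time polynomial in $N$ and $m$, one can construct strictly convex piecewise quadratic costs with rational data that satisfy Assumption 1.1 and have the following properties.*

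*(a) The graph of $f_n'$ passes through the lower left and upper right corners of each $Q_{n,d}$.*

*(b) Outside $I_d$, the functions $f_n$ and $f_n'$ depend only on $Q_{n,0},\dots,Q_{n,d}$.*

*Proof.* Start with the affine function that extends the rising diagonal of $Q_{n,0}$. For $d=1,\dots,m$, modify the function on $I_{d-1}$, where its graph is the diagonal of $Q_{n,d-1}$.

Rescale the two axes so that $Q_{n,d-1}=[-1,1]^2$. Then $Q_{n,d}=[a,b]\times[u,v]\subseteq[-1/8,1/8]^2$. Replace the diagonal by the piecewise linear function through

$$(-1,-1),\quad(-\tfrac12,-\tfrac12+\zeta),\quad(a,u),\quad(b,v),\quad(\tfrac12,\tfrac12+\zeta),\quad(1,1).$$

For $\zeta=0$, this function differs from the diagonal by at most $1/4$, and only on $[-1/2,1/2]$. Its integral is affine in $\zeta$ with slope $1-(b-a)/2\ge7/8$. Hence the integral vanishes for some $\zeta$ with $|\zeta|\le2/7$. With this choice, the new function is strictly increasing and has the same integral over $I_{d-1}$ as the old one.

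Let $f_n'$ be the final function, and let $f_n$ be its integral from $-1$. Each $f_n'$ is continuous, strictly increasing and unbounded in both directions, so Assumption 1.1 holds. Steps after the $d$-th change neither $f_n'$ nor $f_n$ outside the interior of $I_d$, which gives (a) and (b). Each $\zeta$ is a fixed rational function of the coordinates of two consecutive rectangles, so all numbers have polynomial length. □

The *point* of a query is $t$ for an evaluation and $T(C)$ for a set query. Since $T(C)$ is the unique zero of $\sum_{n\in C}f_n'$, part (b) has the following consequence.

**Lemma 3.2.** *Suppose that the point of a query lies outside $I_d$. Its answer is unchanged if we alter the intervals after $I_d$, the digits of any node $n$ in positions after $e_n+d$, or the digits of nodes not named in the query.*

**Lemma 3.3.** *If $T(C)\in I_d$, then $\sum_{n\in C}a_{n,p}=0$ for all $p\le d+\min_{n\in C}e_n$.*

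*Proof.* Let $e=d+\min_{n\in C}e_n$. By Lemma 3.1(a), $f_n'(T(C))\in J_n(e_n+d)\subseteq J_n(e)$ for all $n\in C$. These derivatives add up to zero. Hence the sum of the centers of the $J_n(e)$ has absolute value at most $\varepsilon^e/2$, and the claim follows from (3.1). □

Assign a value $z_n\in\{0,1\}$ to each variable. For a link $n$, let $z_n$ be the product of the values of its successors. The *score* of position $p$ is $E_p(z)=\sum_n a_{n,p}z_n$. A variable is *undecided* if it takes both values among the assignments that maximize $(E_1,\dots,E_m)$ lexicographically.

**Lemma 3.4.** *If the variable $n$ is undecided, then $T_n^*\in I_m$.*

*Proof.* By (3.1), every link has positive weight under $x$. A maximum closure for $x$ therefore contains a link exactly when it contains the link's successors. By (3.1) again, these closures correspond to the lexicographic maximizers. So $n$ belongs to one of them and is missing from another.

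Let $S$ and $S'$ be maximum closures for weights $y$ and $y'$, where $y<y'$ in every coordinate. Since $S\cap S'$ and $S\cup S'$ are closures, $y(S\setminus S')\ge0\ge y'(S\setminus S')$. Hence $S\subseteq S'$.

Write $I_m=[a,b]$. Lemma 3.1(a) gives $f_k'(a)<x_k<f_k'(b)$ for every node $k$. Thus $n$ lies in every maximum closure at $b$ and in none at $a$. Lemma 2.1 completes the proof. □

## 4 Rounds and Divide-and-Conquer

Fix puzzles $\Phi_j=(w_{j,1},\dots,w_{j,\ell};W_j)$ and arbitrary vectors $\xi_j\in\{0,1\}^\ell$ for $1\le j\le L$. We build a multi-scale network with variables $v_{j,i}$, where $0\le j\le L$ and $1\le i\le\ell$. Here and in Section 5, unspecified digits are zero.

List the variables lexicographically, and give the $k$-th one the lead $k(L+2)$. For the variable $v_{j,i}$ with lead $e$, do the following.

- If $j\ge1$, give it the digit $-W_j$ in position $e$. For each $i'\le\ell$, create a link with arcs to $v_{j,i}$ and $v_{j-1,i'}$ and with the digit $w_{j,i'}$ in position $e$. We say that $v_{j,i}$ *owns* these links.
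- If $j<L$, give it the digit $2\xi_{j+1,i}-1$ in position $e+j+1$.

Let $o=v_{L,1}$. Double the number of nodes by adding *padding links*, each with one arc to $o$. In a new last position $m$, each padding link has the digit $1$, and $o$ has the digit $-N/2$. All links have lead $m$. We have $N=\Theta(\ell^2L)$ and $m=O(N^2)$.

Call the network *valid* if each $\xi_j$ solves $\Phi_j$. In a valid network, the first scores force $z_{v_{0,i}}=\xi_{1,i}$. The scores containing $W_1$ then vanish, and $z_{v_{1,i}}=\xi_{2,i}$ is forced. Continuing in this way, we find that no score constrains $o$. Hence $T_o^*\in I_m$ by Lemma 3.4. A padding link has a positive derivative on $I_0$, so its optimal value is also $T_o^*$.

**Lemma 4.1.** *Let $1\le r\le L$ and $T(C)\in I_r$. Then there is a variable $v_{j,i}$ with $j\ge r$ whose owned links in $C$ form a solution of $\Phi_j$.*

*Proof.* By Lemma 3.3, $C$ does not consist of padding links alone. Let $v_{j,i}$ be the first variable that lies in $C$ or owns a link in $C$, and let $e$ be its lead. Every node of $C$ has lead at least $e$. The digits of $C$ therefore cancel in all positions up to $e+r$.

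If $j=0$, the variable owns no links and so lies in $C$. If $j\ge1$, cancellation in position $e$ shows that it lies in $C$ and that its owned links in $C$ solve $\Phi_j$. If $j<L$, the digits of $C$ do not cancel in position $e+j+1$, so $j\ge r$. If $j=L$, this inequality is immediate. □

**Lemma 4.2.** *Suppose that, on every valid network with parameters $\ell$ and $L$, a polynomial algorithm finds $T_o^*$ in fewer than $L$ rounds with probability at least $2/3$. If $\ell$ is large enough, there is an $(\ell,L)$-predictor that runs in time $N^{O(1)}$.*

*Proof.* Take solvable puzzles with their first solutions, and choose each $I_d$ uniformly among the children of $I_{d-1}$. Regard the output as an evaluation made in one further round. Call a query of round $r\le L$ *deep* if its point lies in $I_r$. Since $T_o^*\in I_m$, there is a deep query with probability at least $2/3$.

Suppose that no query before round $r$ is deep. Then all earlier points lie outside $I_{r-1}$. The vector $\xi_j$ affects only digits that are $j$ positions past the lead of their node. By Lemma 3.2, the queries of round $r$ are unchanged if we alter $\xi_r,\dots,\xi_L$ or $I_r,\dots,I_m$.

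In particular, they agree with the queries of the run in which $I_r,\dots,I_m$ are all first children. That run makes $N^{O(1)}$ evaluations and does not depend on the actual choice of $I_r$. Summing over $r$, the probability that the first round with a deep query contains a deep evaluation is at most $N^{O(1)}2^{-N}\le1/6$.

With probability at least $1/2$, that round $r$ therefore contains a deep set query. By Lemma 4.1, this query displays a solution of some $\Phi_j$ with $j\ge r$. The same query is made if $\xi_j,\dots,\xi_L$ are replaced by zero vectors.

The predictor, given $j$, builds the network with this replacement and with random intervals. It runs the algorithm, answers the queries itself, and examines each set query for a solution of $\Phi_j$. Its success probabilities add up to at least $1/2$. □

A *divide-and-conquer algorithm* keeps a partition of the unfixed nodes, initially $\{V\}$, and proceeds in levels. At each level, it makes one round of arbitrary queries and then chooses a *pivot* $t$ for each part $U$. It evaluates $f_n'(t)$ for all $n\in U$, and separates the nodes of $U$ with $T_n^*<t$ from those with $T_n^*>t$. Nodes with $T_n^*=t$ may be fixed or placed on either side. The algorithm ends when all nodes are fixed. The methods of Maxwell and Muckstadt (1985) and Huh (2002) use the pivot $T(U)$.

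**Theorem 4.3.** *Consider polynomial randomized algorithms that solve $(CP)$ by evaluations and set queries, under Assumption 1.1, on graphs with $M\le2N$.*

*(a) Under (H1), for every $\delta>0$, none uses $O(N^{1-\delta})$ rounds, and none of divide-and-conquer type has expected work $O(N^{2-\delta})$.*

*(b) Under (H2), none uses $o(N/\log^2N)$ rounds, and none of divide-and-conquer type has expected work $o(N^2/\log^2N)$.*

*Proof.* We first treat rounds. For (a), let $L=\ell^c$ with an integer $c>2/\delta$. Then $N^{1-\delta}=o(L)$, so Lemmas 4.2 and 2.2 give circuits of size polynomial in $\ell$.

For (b), let $L=\lceil2^{\eta\ell}\rceil$ with $\eta>0$ fixed. Then $\ell=O(\log N)$ and $L=\Omega(N/\log^2N)$. The two lemmas give circuits of size $(\ell L)^{O(1)}$, with an exponent independent of $\eta$. A small $\eta$ contradicts (H2).

Now let a divide-and-conquer algorithm have expected work at most $X$ on valid networks. The $N/2$ padding links stay in the part of $o$ until the pivot of that part equals $T_o^*$. Each level up to and including that one costs at least $N/2$. By Markov's inequality, this pivot is reached within $6X/N$ levels with probability at least $2/3$.

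We can recognize this pivot by evaluating all $N$ derivatives at each pivot of $o$ and applying Lemma 2.1. Thus $T_o^*$ is found in at most $12X/N$ rounds with probability at least $2/3$, and the argument for rounds applies. □

## 5 Work of a Deterministic Algorithm

In Section 4, each $\xi_j$ can be read from $\ell$ known nodes once its turn has come. We now force the algorithm to inspect a large share of the network for every $j$. The device is the standard adversary for an AND of ORs, which has short certificates but requires many queries (see Buhrman and de Wolf 2002). Short certificates let us use the same nodes $L$ times.

Fix solvable puzzles $\Phi_1,\dots,\Phi_L$ with first solutions $\xi_1,\dots,\xi_L$, and let $B=\ell L^3$. The network has $\ell$ *tables*. Each table has $2L$ *rows*, and each row has $3L$ *groups*. A group $c$ consists of a variable, called its *head*, and $\ell L-1$ links with one arc each to the head. We write $z_c$ for the value of the head.

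There is also a variable $y_{\rho,r}$ for each row $\rho$ and each *phase* $r=1,\dots,2L$, and a variable $u_{j,i}$ for each $j\le L$ and $i\le\ell$. We use the same symbols for their values. Nodes in groups have lead $0$, and all other nodes have lead $m$.

The first positions are one for each group. In its position, the links of the group have the digit $1$ and the head has the digit $1-\ell L$. These scores vanish identically.

We describe the remaining positions by their scores. After expansion, a linear term gives a digit of its variable. A product of two variables is represented by a new link with arcs to both, whose digit is the coefficient. For $j=1,\dots,L$ in turn, append the following positions.

1. For phase $r=2j-1$ and each row $\rho$, append a position with score
$$2\sum_{c\in\rho}z_c\,(y_{\rho,r}-1)-(2r-1)\,y_{\rho,r}. \tag{5.1}$$
2. For each table $i$, append a position with score
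$$u_{j,i}\Big(2\sum_{\rho\text{ in table }i}y_{\rho,2j-1}-2(2L-j)-1\Big). \tag{5.2}$$
3. For each group $c$, append a position with score
$$z_c\Big(\sum_i w_{j,i}u_{j,i}-W_j\Big). \tag{5.3}$$
Let $p_j$ be the last of these positions.
4. Append $B$ positions in which all digits are zero.
5. For phase $r=2j$ and each row $\rho$, append a position with score (5.1).

There are $6\ell L^2$ groups, so $N=\Theta(\ell^2L^3)$ and $m=O(N^2)$.

The solutions enter through marks. To *mark* row $\rho$ in phase $r$, choose a node in a group $c$ of that row that has no earlier mark. Add $2$ to the digit of this node in the position of $(\rho,r)$. This adds $2z_c$ to (5.1).

Initially all rows are *open*. In each phase, an open row is either marked once or *closes*, and a closed row is never marked again. A marking is *valid* if, for every $j$ and $i$, exactly one row of table $i$ closes in phases $2j-1$ and $2j$ together, and it closes in phase $2j-1$ exactly when $\xi_{j,i}=0$.

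**Lemma 5.1.** *Under a valid marking, some node $n$ has $T_n^*\in I_m$.*

*Proof.* We maximize the scores in order. We show by induction that they impose exactly the following conditions:

- a marked group has $z_c=1$;
- an unmarked group in a closed row has $z_c=0$;
- $y_{\rho,r}=1$ if row $\rho$ is marked in phase $r$, and $y_{\rho,r}=0$ otherwise;
- $u_{j,i}=\xi_{j,i}$.

Consider the position of $(\rho,r)$, and let $k=\sum_{c\in\rho}z_c$. Expression (5.1) equals $-(2r-1)$ if $y_{\rho,r}=1$, and $-2k$ otherwise.

If the row is open at the start of the phase, then $r-1$ of its heads are fixed at $1$ and the others are free. Suppose it receives a mark in group $c$. The maximum score is then $-(2r-3)$, attained exactly when $y_{\rho,r}=z_c=1$. Suppose instead that it closes. The maximum is then $-(2r-2)$, attained exactly when $y_{\rho,r}$ and all the free heads are $0$. If the row closed earlier, then $k<r$ is already fixed, which forces $y_{\rho,r}=0$.

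Table $i$ has $2L-j+1$ open rows before phase $2j-1$. The coefficient of $u_{j,i}$ in (5.2) is therefore $2\xi_{j,i}-1$, which forces $u_{j,i}=\xi_{j,i}$. Since $\xi_j$ solves $\Phi_j$, the scores (5.3) then vanish. This completes the induction.

At the end, each table has $L$ open rows, and each of these has $L$ unmarked groups. The heads of these groups are undecided, so Lemma 3.4 applies. □

We say that $C$ *solves* $\Phi_j$ if, for some group $c$, the links of (5.3) for $c$ and $j$ that lie in $C$ form a solution of $\Phi_j$.

**Lemma 5.2.** *Under any marking, if $T(C)\in I_{p_j}$, then $C$ solves $\Phi_j$.*

*Proof.* Suppose that $C$ meets no group. By Lemma 3.3, its digits cancel in every position. Choose a position in which some node of $C$ has a nonzero digit. Apart from group nodes, a position of type (5.1) or (5.2) involves only links with the digit $2$ and one variable with an odd digit. A position of type (5.3) involves only positive digits. Cancellation is impossible in either case.

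Hence $C$ meets some group $c$, and its digits cancel in all positions up to $p_j$. The initial position of $c$ shows that $C$ contains the head of $c$. The position (5.3) for $c$ and $j$ then gives the solution. □

**Lemma 5.3.** *Suppose that a deterministic polynomial algorithm solves all the networks of this section with parameters $\ell$ and $L$ using work less than $LB$. Then there is an $(\ell,L)$-predictor that runs in time $N^{O(1)}$.*

*Proof.* An adversary chooses the marks and intervals while the algorithm runs. The run is divided into *epochs* $j=1,\dots,L$. An epoch ends with the query that brings its work to at least $B$. A node is *touched* if an already answered query of the current epoch names it. At the start of epoch $j$, the adversary extends the sequence of intervals to $I_{p_j}$ by first children. It treats each query of the epoch as follows.

1. If it is a set query that solves $\Phi_j$, the adversary stops.
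2. If it does not end the epoch, the adversary considers each open row that has no mark in phase $2j-1$. If the query names all the untouched nodes in the unmarked groups of that row, it marks one of these nodes in phase $2j-1$.
3. If it ends the epoch, the adversary completes phases $2j-1$ and $2j$. In each table $i$ with $\xi_{j,i}=0$, it closes one open row that has no mark in phase $2j-1$. Every other open row without such a mark receives one, on an untouched node. In phase $2j$, it closes one open row of each table with $\xi_{j,i}=1$ and marks all other open rows.
4. If the query is an evaluation at $t$, the adversary extends the sequence of intervals by one child that does not contain $t$.
5. It answers using the current digits, with first children for the intervals not yet chosen.

*Step 3 is possible.* By step 2, every open row without a mark in phase $2j-1$ retains an untouched node in an unmarked group. Each open row has at least $L$ unmarked groups, so a row marked in step 2 contains at least $\ell L^2$ touched nodes. Each table has more than $L$ open rows, and fewer than $B=\ell L^3$ nodes are touched. Hence every table has an open row without a mark in phase $2j-1$.

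*The answers remain correct.* Epoch $j$ has at most $B$ queries, so the last interval chosen in it has index at most $p_j+B$. By step 4 and Lemma 5.2, the point of each answered query lies outside the last interval chosen at that time. Later marks of phase $2j-1$ are placed on nodes not named in that query. Marks of later phases alter nodes of lead $0$ in positions after $p_j+B$. By Lemma 3.2, no later choice changes the answer. Moreover, the marking can be completed to a valid one at any moment, by performing step 3 for all unfinished epochs.

*The adversary stops in step 1.* The algorithm cannot finish all $L$ epochs, because its work is less than $LB$. Suppose it halts during epoch $j$. The last chosen interval then has index less than $p_j+B\le m$. The adversary chooses a child containing none of the $N$ output values and completes the instance with a valid marking. By Lemma 5.1, the output is wrong. Stopping in step 1 is the only remaining possibility.

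If the adversary stops in epoch $j$, it has used only $\xi_1,\dots,\xi_{j-1}$. The predictor, given $j$, simulates the run until the adversary stops or needs $\xi_j$, and reports a solution of $\Phi_j$ if one appears. It succeeds for at least one $j$. The simulated run is an initial part of a run on an instance of length $N^{O(1)}$, so the simulation takes time $N^{O(1)}$. □

**Theorem 5.4.** *Consider deterministic polynomial algorithms that solve $(CP)$ by evaluations and set queries, under Assumption 1.1, on graphs with $M\le2N$. Charge $|C|$ for the query $T(C)$. Under (H1), none has work $O(N^{4/3-\delta})$ for any $\delta>0$. Under (H2), none has work $o(N^{4/3}/\log^{5/3}N)$.*

*Proof.* We have $LB=\ell L^4=\Theta(N^{4/3}/\ell^{5/3})$. For the first claim, take $L=\ell^c$ with an integer $c>1/\delta$. Then $N^{4/3-\delta}=o(LB)$, and Lemmas 5.3 and 2.2 give circuits of size polynomial in $\ell$.

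For the second claim, take $L=\lceil2^{\eta\ell}\rceil$ with $\eta>0$ fixed. Then $LB=\Omega(N^{4/3}/\log^{5/3}N)$. The circuits have size $(\ell L)^{O(1)}$, with an exponent independent of $\eta$. A small $\eta$ contradicts (H2). □
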